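# A square-root law for the average derivative effect under Rosenbaum's dose model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenbaum's log-linear model is a standard description of how an unmeasured confounder acts on a continuous exposure. The available bounds on the average derivative effect (ADE) under this model, due to Zhang (2025), let the confounder do its worst separately at every dose, and they widen linearly in the sensitivity parameter $\gamma$. We show that no single confounder in the model can do this. The worst-case bias is of order $\sqrt\gamma$, and we find its exact leading constant for continuous and binary outcomes alike. The constant comes from a sharp inequality of Gaussian isoperimetric type for monotone likelihood ratio families. We also give closed-form bounds valid at every $\gamma$, with confidence bands. If the confounder has $k$ levels, the bias stays bounded however large $\gamma$ is, and we find its exact supremum for location-scale outcomes.

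## 1 Introduction

An association between a dose and an outcome may be produced by a variable that nobody recorded. A sensitivity analysis measures how much of the association such a variable could account for. When the dose is continuous, one confounder has to distort the comparison between neighbouring doses along a whole interval. This paper studies the limits that this requirement imposes.

Our estimand is the average derivative effect (Newey and Stoker, 1993; Rothenhäusler and Yu, 2019). Our model is that of Rosenbaum (1989), in which a confounder $u\in[0,1]$ tilts the density of the dose $a$ by $\exp(\gamma au)$. It underlies much of the work on matched studies with doses (Gastwirth et al., 1998; Zhang et al., 2024; Heng et al., 2024). Other approaches to continuous exposures bound density ratios (Jesson et al., 2022), odds ratios at pairs of doses (Dalal and Tchetgen Tchetgen, 2025), or Lipschitz constants of the latent mechanisms (Junzhe Zhang, 2026), and they target the dose-response curve. For the ADE, Rothenhäusler and Yu (2019) and Chernozhukov et al. (2026) bound the bias in terms of second moments of the latent score.

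The closest work is Zhang (2025). It extends the marginal model of Tan (2006) to doses and derives ADE bounds whose width is proportional to $\gamma$. It shows that Rosenbaum's model implies an odds ratio model, which agrees with the marginal model up to a factor of two in $\gamma$. Its simulations draw doses from Rosenbaum's model with a binary confounder. For a binary treatment, the log-linear and odds ratio formulations are equivalent (Rosenbaum, 2002, Section 4.2), so one might expect to lose at most a constant factor along this chain. To our knowledge, it has not been asked how far a confounder in Rosenbaum's model can actually move the ADE.

We find that the loss is unbounded. In the table below, $f$ is the dose density given covariates, the norms are over doses, and the expectations are over covariates. The quantities $d$, $\kappa$ and $h$ are the covariances of the outcome with the sign, probit and logit scores of its own conditional rank.

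| Confounder | Bias | Status |
|---|---|---|
| Marginal model | $\gamma\,E\lVert fd\rVert_1$ | upper bound of Zhang (2025) |
| Rosenbaum's model | $\sqrt\gamma\,E\lVert f\kappa\rVert_2$ | exact as $\gamma\to\infty$; an upper bound at every $\gamma$ for location-scale outcomes |
| Rosenbaum's model, $k$ levels | $(k-1)\,E\lVert fh\rVert_\infty$ | exact supremum over $\gamma$ for location-scale outcomes |

Sections 2 and 3 reduce the question to an optimization over the conditional laws of the confounder. Section 4 states the results in the table, together with the isoperimetric inequality that is our main tool. It also shows that Rosenbaum's model needs a parameter of order $\gamma^2$ to match the marginal model at $\gamma$. Section 5 treats inference and Section 6 works through examples. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We observe covariates $X$, a dose $A$ in an open interval $\mathcal A\subseteq\mathbb R$, and an outcome $Y$. The potential outcomes are $Y(a)$ and the unmeasured confounder is $U$. The dose has conditional densities $f(a\mid x)$ and $f(a\mid x,u)$. Integrals over $a$ run over $\mathcal A$ unless stated otherwise.

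Given $A=a$ and $X=x$, the outcome has distribution function $F(y\mid a,x)$, mean $\mu(a,x)$ and standard deviation $\sigma(a,x)$. We write $Q_{a,x}$ for the quantile function of the centred outcome $Y-\mu(a,x)$, and $\langle S,T\rangle=\int_0^1S(r)T(r)\,dr$. The outcome is *location-scale* if $Q_{a,x}=\sigma(a,x)Z_x$ for some function $Z_x$ that does not depend on $a$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric function and the binary entropy are
$$I(p)=\Phi'(\Phi^{-1}(p)),\qquad H(p)=-p\log p-(1-p)\log(1-p).$$
We use three measures of dispersion:
$$
\begin{aligned}
d(a,x)&=\langle Q_{a,x},\operatorname{sign}(\cdot-\tfrac12)\rangle=\int\min\{F,1-F\}\,dy,\\
\kappa(a,x)&=\langle Q_{a,x},\Phi^{-1}\rangle=\int I(F)\,dy,\\
h(a,x)&=\langle Q_{a,x},\operatorname{logit}\rangle=\int H(F)\,dy,
\end{aligned}
$$
where $F=F(y\mid a,x)$. The second equalities follow from identity (7) in Appendix A.

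Here $d$ is the mean absolute deviation from the median, and $h$ is the cumulative paired Shannon entropy (Klein and Mangold, 2015). By Cauchy–Schwarz, $\kappa\le\sigma$, with equality only for a normal outcome. For a binary outcome the three measures are $\min(\mu,1-\mu)$, $I(\mu)$ and $H(\mu)$.

### 2.2 Estimand and assumptions

Let $m(a,x,u)=E[Y(a)\mid X=x,U=u]$. The ADE and its observed counterpart are
$$\theta=E[\partial_am(A,X,U)],\qquad\theta_0=E[\partial_a\mu(A,X)].$$
Zhang (2025, Lemma 1) identifies $\theta$ with the limit of $\delta^{-1}E[Y(A+\delta)-Y(A)]$.

**Assumption 1 (Consistency and latent ignorability).** $Y=Y(A)$, and $\{Y(a)\}_{a\in\mathcal A}$ is independent of $A$ given $(X,U)$.

**Assumption 2 (Regularity of the full law).** The density $f(a\mid x,u)$ is positive and continuously differentiable in $a$. The function $m$ is continuously differentiable in $a$, with bounded derivative.

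**Assumption 3 (Regularity of the observed law).** The functions $f(a\mid x)$ and $\sigma(a,x)$ are positive and bounded, and $f$ is continuously differentiable in $a$. The mean $\mu(a,x)$ and each moment $\int_0^1r^jQ_{a,x}(r)\,dr$, $j\ge1$, are continuously differentiable in $a$, with bounded derivatives. The bound may depend on $j$.

The condition on the moments follows from the condition on $\mu$ when $Y$ is binary. It holds for a location-scale outcome if $\sigma$ also has a bounded continuous derivative. We use it only to construct confounders.

## 3 Sensitivity models

Fix $\gamma>0$. *Rosenbaum's model* states that $U$ takes values in a subset of $[0,1]$ and
$$f(a\mid x,u)=\zeta(x,u)\,\eta(a,x)\exp(\gamma au).\tag{1}$$
The function $\eta$ and the law of $U$ given $X$ are unrestricted, and $\zeta$ is a normalizing constant.

Most of our upper bounds do not need this functional form. Put
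$$\mathrm{OR}=\frac{f(a'\mid x,u')\,f(a\mid x,u)}{f(a\mid x,u')\,f(a'\mid x,u)}.$$
The *ordered model* states that $U\in[0,1]$ and
$$0\le\log\mathrm{OR}\le\gamma(a'-a)(u'-u)\qquad\text{whenever }a<a',\ u<u'.\tag{2}$$
Model (1) is the case of equality on the right.

The *odds ratio model* requires only $|\log\mathrm{OR}|\le\gamma|a-a'|$. The *marginal model* requires the same inequality with $f(\cdot\mid x)$ in place of $f(\cdot\mid x,u')$. Each of these four models implies the next. The last implication is proved in Zhang (2025, Appendix G), whose bounds for continuous and binary outcomes can both be written as
$$|\theta-\theta_0|\le\gamma E[d(A,X)].\tag{3}$$

Let $B_{\rm R}(\gamma)$ be the supremum of $\theta_0-\theta$ over all full laws that satisfy (1) and Assumptions 1–2 and reproduce the observed law. Define $B_{\rm ord}$, $B_{\rm odds}$ and $B_{\rm marg}$ in the same way. Replacing $Y$ by $-Y$ changes none of $\sigma,d,\kappa,h$, so bounds and limits expressed through them also apply to the supremum of $\theta-\theta_0$.

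Let $P_{a,x}$ be the law of $U$ given $A=a,X=x$. Its score in $a$, and the bias at dose $a$, are
$$\xi(a,x,u)=\partial_a\log\frac{f(a\mid x,u)}{f(a\mid x)},\qquad b(a,x)=\partial_a\mu(a,x)-\int\partial_am(a,x,u)\,P_{a,x}(du).$$
Thus $\theta_0-\theta=E[b(A,X)]$. The marginal model gives $|\xi|\le\gamma$. The ordered model says that $\xi$ is nondecreasing and $\gamma$-Lipschitz in $u$.

**Lemma 1.** *Under the marginal model, $b(a,x)=\operatorname{Cov}(\xi,Y\mid a,x)$. Under the ordered model, in addition,*
$$\int\operatorname{Var}(\xi\mid a,x)\,da\le\gamma.\tag{4}$$

Inequality (4) links different doses. Wherever the confounder creates bias, its conditional mean must increase with the dose, and it can increase by at most one in total.

**Remark 1.** The covariance formula is known. Rothenhäusler and Yu (2019) and Chernozhukov et al. (2026) apply Cauchy–Schwarz to it and leave the size of $E[\xi^2]$ to the analyst. Zhang (2025) maximizes it in each stratum $(a,x)$ separately. None of these analyses uses (4), which is an integral against Lebesgue measure on the dose axis.

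Next we remove the potential outcomes from the problem. As in Dorn and Guo (2023), this requires constructing full laws that match the data. Let $\Xi_{a,x}$ be the quantile function of $\xi(a,x,U)$ under $P_{a,x}$.

**Lemma 2.** *Fix a law of $(X,A,U)$ in the ordered model, with the observed law of $(X,A)$ and with dose densities as in Assumption 2. Over all potential outcomes that satisfy Assumptions 1–2 and reproduce the observed law, the supremum of $\theta_0-\theta$ is $E[\Lambda(X)]$, where*
$$\Lambda(x)=\int f(a\mid x)\,\langle\Xi_{a,x},Q_{a,x}\rangle\,da.\tag{5}$$
*Every value in $[0,E\Lambda(X))$ is attained. The families allowed by (1) are exactly $P_{a,x}(du)\propto e^{\gamma au}\nu_x(du)$, with $\nu_x$ an arbitrary probability kernel on $[0,1]$.*

Under (1), the identified set for $\theta$ is therefore an interval, and $B_{\rm R}(\gamma)$ is found by maximizing (5) over $\nu_x$.

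## 4 Solving the optimization problem

### 4.1 An isoperimetric inequality

Fix $x$ and define
$$C(a,p)=\int_p^1\Xi_{a,x}(r)\,dr.$$
This is the largest bias that the confounder can create at dose $a$ in a binary outcome with mean $1-p$. It is also the slope of the power function of the best level $1-p$ test, based on $U$, of dose $a$ against larger doses.

**Theorem 1.** *Under the ordered model, for every $p\in[0,1]$,*
$$\int C(a,p)^2\,da\le\gamma\,I(p)^2.$$
*For no $p$ can $I(p)$ be replaced by a smaller constant valid for all $\gamma$, even within model (1).*

Cauchy–Schwarz and (4) give only $\gamma p(1-p)$. The ratio $p(1-p)/I(p)^2$ is $\pi/2$ at $p=1/2$ and diverges at the endpoints. At a single dose, Cauchy–Schwarz is attained by a binary confounder with mass $p$ at zero. That mass changes as the dose moves, however, so the confounder does not stay aligned with the outcome. Over the whole dose axis, the bound is approached by confounders that are nearly normal given the dose.

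The proof shows that $N(p)=\|C(\cdot,p)\|_2$ satisfies $-NN''\le\gamma$ and compares it with $\sqrt\gamma I$. The equation $-II''=1$ used in the comparison is familiar from proofs of Gaussian isoperimetry (Bakry and Ledoux, 1996; Bobkov, 1997).

### 4.2 Bounds at every $\gamma$

Define
$$K_\sigma=E\Big[\Big\{\int f(a\mid X)^2\sigma(a,X)^2da\Big\}^{1/2}\Big],\qquad K_\kappa=E\Big[\Big\{\int f(a\mid X)^2\kappa(a,X)^2da\Big\}^{1/2}\Big].$$
Assumption 3 gives $0<K_\kappa\le K_\sigma<\infty$.

**Theorem 2.** *Under the ordered model, and hence under (1),*
$$|\theta-\theta_0|\le\sqrt\gamma\,K_\sigma.$$
*If the outcome is location-scale, then $|\theta-\theta_0|\le\sqrt\gamma\,K_\kappa$.*

In particular, the ADE can be zero only if $\gamma\ge(\theta_0/K_\sigma)^2$. This requirement is quadratic in the observed association, whereas the one implied by (3) is linear.

For small $\gamma$, an elementary linear bound is better. It never exceeds (3), because $E|Y-\mu|\le2E[d]$.

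**Proposition 1.** *Under the ordered model, $|\theta-\theta_0|\le\frac\gamma2E|Y-\mu(A,X)|$. If the outcome is location-scale, then $B_{\rm R}(\gamma)/\gamma\to\frac12E|Y-\mu(A,X)|$ as $\gamma\to0$.*

### 4.3 The exact constant

The next result places no restriction on the shape of the outcome distribution. In particular, it covers binary outcomes.

**Theorem 3.** *For every observed law satisfying Assumption 3,*
$$\lim_{\gamma\to\infty}\frac{B_{\rm R}(\gamma)}{\sqrt\gamma}=K_\kappa.$$

For each location-scale law, therefore, $K_\kappa$ is the smallest possible constant in Theorem 2. The smaller of the bounds in Theorem 2 and Proposition 1 is then asymptotically exact both as $\gamma\to0$ and as $\gamma\to\infty$.

The gap between Theorem 3 and (3) reflects a difference between the models themselves.

**Corollary 1.** *Let $\gamma^*(\gamma)=\inf\{\gamma':B_{\rm R}(\gamma')\ge B_{\rm odds}(\gamma)\}$. As $\gamma\to\infty$, the ratio $\gamma^*(\gamma)/\gamma^2$ stays between two positive constants. The same holds with $B_{\rm marg}$ in place of $B_{\rm odds}$.*

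**Remark 2.** The proof uses a binary confounder whose prevalence oscillates with the dose. It satisfies $|\log\mathrm{OR}|\le\gamma|a-a'||u-u'|$ and creates bias of order $\gamma$. The lower bound of zero in (2) is thus essential, both for Theorem 2 and for the next result.

### 4.4 Confounders with finitely many levels

For $k\ge2$, a superscript $k$ on $B$ adds the restriction that $U$ takes at most $k$ values in each stratum of $X$. Let
$$L_{a,x}(p)=\int_p^1Q_{a,x}(r)\,dr,\qquad K_h=E\Big[\sup_af(a\mid X)h(a,X)\Big].$$

**Theorem 4.** *For every $\gamma$,*
$$B^k_{\rm ord}(\gamma)\le(k-1)\,E\int_0^1\frac{\sup_af(a\mid X)L_{a,X}(p)}{p(1-p)}\,dp\le\pi(k-1)\,E\Big[\sup_af(a\mid X)\sigma(a,X)\Big].\tag{6}$$
*Conversely, $\liminf_{\gamma\to\infty}B^k_{\rm R}(\gamma)\ge(k-1)K_h$. If the outcome is location-scale, then*
$$\sup_\gamma B^k_{\rm ord}(\gamma)=\lim_{\gamma\to\infty}B^k_{\rm R}(\gamma)=(k-1)K_h.$$

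Any $k$-level confounder with a monotone likelihood ratio and bounded $\xi$ satisfies (2) for some $\gamma$, once its levels are labelled $0,1/(k-1),\dots,1$. Theorem 4 thus bounds the ADE without specifying the strength of such a confounder's association with either the dose or the outcome.

Theorems 3 and 4 together show that a confounder needs at least a constant multiple of $\sqrt\gamma$ levels to produce a fixed fraction of the worst-case bias.

**Remark 3.** The number of levels also enters the Cornfield conditions of Ding and VanderWeele (2016) for the risk difference of a binary treatment. For tests of the sharp null with doses and binary outcomes, Zhang et al. (2024) show that a binary confounder is the worst case under (1). For bounds on the ADE at large $\gamma$, it is far from the worst case.

## 5 Estimation and inference

We estimate $K_\sigma$, since it gives a valid bound for every outcome type and every $\gamma$. Let $\Sigma(x)=\{\int f(a\mid x)^2\sigma(a,x)^2da\}^{1/2}$ and
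$$\phi=\frac{f(A\mid X)\big[\{Y-\mu(A,X)\}^2+\sigma(A,X)^2\big]}{2\Sigma(X)}.$$
Then $E\phi=K_\sigma$. Fit a conditional density $\hat f$ and functions $\hat\mu$ and $\hat\sigma\ge0$ on an independent sample. Define $\hat\Sigma$ and $\hat\phi$ by substitution, and let $\hat K$ be the average of $\hat\phi$ over $n$ independent observations.

**Theorem 5.** *Suppose that $Y,\hat f,\hat\mu,\hat\sigma,1/\Sigma$ and $1/\hat\Sigma$ are bounded by a constant, and that*
$$\varepsilon_n^2:=E_X\int\big\{(\hat f-f)^2+f(\hat\mu-\mu)^2+f(\hat\sigma-\sigma)^2\big\}\,da=o_p(n^{-1/2}).$$
*Then $\sqrt n(\hat K-K_\sigma)$ converges in distribution to $N(0,\operatorname{Var}\phi)$.*

The union bound of Zhang (2025, Section 5.3) now gives a simultaneous band. Suppose $\operatorname{Var}\phi>0$. Let $\hat K^+$ be the upper Wald limit for $K_\sigma$, and let $[\hat\theta_-,\hat\theta_+]$ be a confidence interval for $\theta_0$, each of asymptotic level $1-\alpha/2$. With asymptotic probability at least $1-\alpha$, the interval
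$$\big[\hat\theta_--\sqrt\gamma\,\hat K^+,\ \hat\theta_++\sqrt\gamma\,\hat K^+\big]$$
contains the identified set under (2) for all $\gamma>0$ at once.

## 6 Examples

### 6.1 Normal dose and normal outcome

Suppose that $A$ given $X$ is normal with standard deviation $s$, and that $Y$ given $(A,X)$ is normal with mean $\beta A+g(X)$ and standard deviation $\sigma$. Put $t=\gamma s$. The bounds on $|\theta-\beta|$, in units of $\sigma/s$, are as follows.

| Bound | Formula | $t=0.25$ | $t=1$ | $t=2$ | $t=4$ | $t=8$ |
|---|---|---|---|---|---|---|
| Zhang (2025) | $t\sqrt{2/\pi}$ | 0.20 | 0.80 | 1.60 | 3.19 | 6.38 |
| Proposition 1 | $t/\sqrt{2\pi}$ | 0.10 | 0.40 | 0.80 | 1.60 | 3.19 |
| Theorem 2 | $\{t/(2\sqrt\pi)\}^{1/2}$ | 0.27 | 0.53 | 0.75 | 1.06 | 1.50 |
| Theorem 4, $k=2$ | $\int H(\Phi(y))\,dy/\sqrt{2\pi}$ | 0.72 | 0.72 | 0.72 | 0.72 | 0.72 |

Theorem 2 improves on (3) once $t>\sqrt\pi/4\approx0.44$, and on Proposition 1 once $t>\sqrt\pi$. If the partial correlation of dose and outcome exceeds $0.59$ in absolute value, no ordered binary confounder of any strength can make the ADE zero.

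### 6.2 A widening dose range

Let the dose be uniform on an interval of length $\ell$, and let the law of $Y-\mu(A,X)$ given $(A,X)$ be fixed. The bound (3) equals $\gamma d$ for every $\ell$. Theorems 2 and 4 give $\kappa\sqrt{\gamma/\ell}$ and $(k-1)h/\ell$. Under Rosenbaum's model, at any fixed $\gamma$, a slope sustained over a long enough range of doses cannot be explained by confounding.

### 6.3 A binary outcome

Take no covariates, $\mathcal A=(-\ell,\ell)$ and $\mu(a)=\operatorname{expit}(\gamma a)$. The full law with a binary $U$ and $Y(a)=U$ satisfies (1), and it has $\theta=0$ and $b=\gamma\sigma^2$. For a uniform dose,
$$\frac{(\theta_0-\theta)^2}{\gamma K_\sigma^2}=\tanh(\gamma\ell/2)\longrightarrow1\qquad(\ell\to\infty).$$
So at each fixed $\gamma$, the first bound of Theorem 2 cannot be improved by a universal factor. For the dose density $f\propto\sigma^2/\kappa^2$,
$$\frac{(\theta_0-\theta)^2}{\gamma K_\kappa^2}=\int_{\mu(-\ell)}^{\mu(\ell)}\frac{p(1-p)}{I(p)^2}\,dp\longrightarrow\infty,$$
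because $I(p)^2\sim2p^2\log(1/p)$ as $p\to0$. The location-scale condition therefore cannot be dropped from the second bound, although Theorem 3 holds without it.

## 7 Discussion

For a binary treatment, the choice between Rosenbaum's log-linear model and the odds ratio model is a matter of presentation. For a continuous dose it changes the order of the worst-case bias in the ADE. The narrower bounds rely on a confounder that pushes the dose in one direction throughout its range. An analyst who doubts this should continue to use (3).

We have not found a closed form for $B_{\rm R}(\gamma)$ at intermediate $\gamma$. The exact constants for the ordered model and for $k$ levels remain open when the shape of the outcome distribution changes with the dose. We have also not developed inference for $K_\kappa$ or $K_h$.

## A Proofs for Section 3

We suppress $x$ whenever it is fixed. Write $\bar u(a)$, $\tau(a)$ and $q(a,\cdot)$ for the mean, standard deviation and quantile function of $P_a$.

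Under (2), extend $\xi(a,\cdot)$ from the range of $U$ to $\mathbb R$: by continuity to the closure, linearly across gaps, and as a constant beyond the extremes. The extension is jointly continuous, and it is nondecreasing and $\gamma$-Lipschitz in $u$. Moreover $\Xi_a(r)=\xi(a,q(a,r))$.

We use Hoeffding's covariance identity in the following form. If $S,T\in L^2(0,1)$ are nondecreasing and $\int_0^1S=0$, then
$$\langle S,T\rangle=\int_{(0,1)}\Big(\int_p^1S(r)\,dr\Big)\,dT(p)\ \ge0.\tag{7}$$
For $S=\operatorname{sign}(\cdot-\frac12)$, $\Phi^{-1}$ and $\operatorname{logit}$, the inner integral is $\min(p,1-p)$, $I(p)$ and $H(p)$ respectively.

**Proof of Lemma 1.** By Bayes' rule, $dP_a/dP_{a_0}=\exp\int_{a_0}^a\xi(t,u)\,dt$. Since $|\xi|\le\gamma$, dominated convergence gives
$$\frac d{da}\int g\,dP_a=\int g\,\xi\,dP_a\tag{8}$$
for every integrable $g$. Taking $g=1$ shows that $\xi$ has mean zero.

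Assumption 1 gives $E[Y\mid a,u]=m(a,u)$, so $\mu(a)=\int m(a,u)P_a(du)$. As $\partial_am$ is bounded, we may again differentiate under the integral. This gives $b=\int m\xi\,dP_a=\operatorname{Cov}(\xi,Y\mid a)$.

Under (2), let $U_1,U_2$ be independent draws from $P_a$ and put $\Delta=\xi(a,U_1)-\xi(a,U_2)$. Then $\Delta^2\le\gamma\Delta(U_1-U_2)$. Taking expectations and using (8),
$$\operatorname{Var}(\xi\mid a)\le\gamma\operatorname{Cov}(\xi,U\mid a)=\gamma\,\bar u'(a).$$
Since $0\le\bar u\le1$, integration gives (4). ∎

**Proof of Lemma 2.** Among pairs with given marginal laws, the comonotone pair has the largest covariance. Hence $b(a)\le\langle\Xi_a,Q_a\rangle$, which is the upper bound.

For the converse, let $c(r,w)$ be a polynomial density on $[0,1]^2$ with uniform marginals, and put $Tg(r)=\int c(r,w)g(w)\,dw$. Take independent uniform variables $V_1,V_2$, independent of $(X,A,U)$. Define
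$$R_a=P_{a,X}[0,U)+V_1P_{a,X}\{U\}.$$
Let $W_a$ be the $V_2$-quantile of the density $c(R_a,\cdot)$, and set
$$Y(a)=\mu(a,X)+Q_{a,X}(W_a),\qquad Y=Y(A).$$

These potential outcomes are functions of $(X,U,V_1,V_2)$, so Assumption 1 holds. Given $A=a$ and $X$, the variable $R_a$ is uniform and $U=q(a,R_a)$ almost surely. Thus $W_a$ is uniform, and $Y$ has the observed conditional law. Moreover,
$$m(a,u)=\mu(a)+\int_0^1(TQ_a)\big(P_a[0,u)+vP_a\{u\}\big)\,dv.$$
The integral is a fixed polynomial in $P_a[0,u)$, $P_a\{u\}$ and finitely many moments $\int w^jQ_a(w)\,dw$. By (8) and Assumption 3, all of these are bounded and have bounded continuous derivatives in $a$. So Assumption 2 holds, and Lemma 1 gives $b(a)=\langle\Xi_a,TQ_a\rangle$.

Now take
$$c_n(r,w)=(n+1)\sum_{j=0}^n\binom nj^2(rw)^j\{(1-r)(1-w)\}^{n-j}.$$
The corresponding $T_n$ is the Bernstein–Durrmeyer operator. It is a contraction on $L^2(0,1)$, and $T_ng\to g$ in $L^2$ for every $g\in L^2$ (Derriennic, 1981). Hence $b(a)\to\langle\Xi_a,Q_a\rangle$ with $|b|\le\gamma\sigma$, and $\theta_0-\theta\to E\Lambda(X)$. Mixing $c_n$ with the constant density gives the intermediate values.

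Finally, (1) and Bayes' rule give $P_a(du)\propto e^{\gamma au}\nu(du)$ for some $\nu$. Conversely, given $\nu$, draw $U$ from this $P_A$. Then (1) holds with $\eta(a)=f(a)/\int e^{\gamma au}\nu(du)$. The normalizing integral $\int\eta(a)e^{\gamma au}da$ has $\nu$-mean one, so it is finite outside a null set, which we discard. ∎

## B Proofs for Section 4

### B.1 Helper lemmas

The first lemma contains the inequality of Theorem 1 and a local version of it. Let $\omega(p)=\sqrt{p(1-p)}$.

**Lemma 3.** *Assume (2), let $a_0<a_1$ lie in $\mathcal A$, and put $N(p)=\{\int_{a_0}^{a_1}C(a,p)^2da\}^{1/2}$. Then*
$$N(p)\le\sqrt\gamma\,\big\{\sqrt D\,I(p)+\sqrt{2\epsilon}\,\omega(p)\big\}\tag{9}$$
*holds both for $(D,\epsilon)=(1,0)$ and for $(D,\epsilon)=(\bar u(a_1)-\bar u(a_0),\ \tau(a_0)+\tau(a_1))$.*

**Proof.** *Step 1: a differential inequality.* Suppose first that $P_{a_0}$ has a continuous positive density on $[0,1]$ and that $\partial_u\xi$ exists and is jointly continuous. Then $G(a,u)=P_a[0,u]$ is continuously differentiable with $\partial_uG>0$, so $q$ is continuously differentiable too.

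By (8), $(\partial_aG)(a,q(a,p))=-C(a,p)$. Differentiating $G(a,q(a,p))=p$ therefore gives
$$\partial_aq=C\,\partial_pq\ge0.$$
From the definition of $C$, we have $\partial_pC=-\xi(a,q)$ and $\partial_p^2C=-\partial_u\xi\,\partial_pq$. Combining these,
$$-C\,\partial_p^2C=\partial_u\xi\;\partial_aq\le\gamma\,\partial_aq.$$

Wherever $N>0$, it is twice continuously differentiable. With integrals over $[a_0,a_1]$,
$$NN''+(N')^2=\int C\,\partial_p^2C\,da+\int(\partial_pC)^2da.$$
Cauchy–Schwarz gives $(N')^2=N^{-2}(\int C\,\partial_pC\,da)^2\le\int(\partial_pC)^2da$. Hence
$$-NN''\le\gamma\{q(a_1,p)-q(a_0,p)\}\le\gamma\{D+\epsilon/\omega(p)\}.\tag{10}$$
For the first choice of $(D,\epsilon)$, the last step uses $q\in[0,1]$. For the second, it uses Chebyshev's bound $|q(a,p)-\bar u(a)|\le\tau(a)/\omega(p)$.

*Step 2: comparison.* Let $W$ be the right side of (9). On $(0,1)$ we have $I''=-1/I$ and $\omega''=-1/(4\omega^3)$, so $W>0$ and $W''<0$. Dropping nonnegative cross terms and using $\omega\le\frac12$,
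$$-WW''\ge\gamma\{D+\epsilon/(2\omega^2)\}\ge\gamma\{D+\epsilon/\omega\}.$$
Both $N$ and $W$ are continuous on $[0,1]$ and vanish at the endpoints. If $N-W$ were positive somewhere, it would have an interior maximum, at which $N>W>0$ and $-N''\ge-W''>0$. There $-NN''>-WW''$, contradicting (10).

*Step 3: the general case.* Mollify $\xi$ in $u$ to obtain $\tilde\xi_n$, with $|\tilde\xi_n-\xi|\le\gamma/n$ and with $\partial_u\tilde\xi_n$ jointly continuous and in $[0,\gamma]$. Choose laws $\nu_n$ with continuous positive densities on $[0,1]$ that converge weakly to $P_{a_0}$. Define
$$P^n_a(du)\propto\exp\Big\{\int_{a_0}^a\tilde\xi_n(t,u)\,dt\Big\}\nu_n(du).$$
Its score is $\xi_n=\tilde\xi_n-\int\tilde\xi_n\,dP^n_a$, and Steps 1 and 2 apply to it.

For each $a$, $P^n_a\to P_a$ weakly and $\xi_n(a,\cdot)\to\xi(a,\cdot)$ uniformly. The means and variances converge, and the quantile functions converge almost everywhere. Thus $C_n(a,p)\to C(a,p)$, with $0\le C_n\le\gamma$. Dominated convergence carries (9) to the limit. ∎

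The second lemma supplies the extremal confounders.

**Lemma 4.** *Let $v$ be positive and continuous on $[a_0,a_1]\subset\mathcal A$, with $\int_{a_0}^{a_1}v^2=1$. There are laws $\nu^\gamma$ on $[0,1]$ such that, for $P_a\propto e^{\gamma au}\nu^\gamma(du)$ and every $a\in(a_0,a_1)$,*
$$\gamma^{-1/2}\,\Xi_a\to v(a)\Phi^{-1}\quad\text{in }L^2(0,1)\text{ as }\gamma\to\infty.$$

**Proof.** The map $t(a)=\int_{a_0}^av^2$ is an increasing bijection from $[a_0,a_1]$ to $[0,1]$. Put $\psi(u)=\int_0^ut^{-1}(w)\,dw$ and $\nu^\gamma(du)\propto e^{-\gamma\psi(u)}du$. Then $\psi$ is twice continuously differentiable, with $\psi'(t(a))=a$ and $\psi''(t(a))=v(a)^{-2}$.

Under $P_a$, the variable $\sqrt\gamma\{U-t(a)\}$ has density proportional to
$$\exp\big[-\gamma\{\psi(t(a)+z/\sqrt\gamma)-\psi(t(a))-az/\sqrt\gamma\}\big]$$
on an interval that increases to $\mathbb R$. This expression tends to $\exp\{-z^2/(2v(a)^2)\}$ and is at most $\exp\{-z^2/(2\max v^2)\}$.

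The variable therefore converges to $N(0,v(a)^2)$ in law and in its first two moments, so its quantile function converges in $L^2$. Since $\xi=\gamma\{u-\bar u(a)\}$, the function $\gamma^{-1/2}\Xi_a$ is this quantile function minus its mean. ∎

### B.2 Bounds at every $\gamma$

**Proof of Theorem 1.** Apply Lemma 3 with $(D,\epsilon)=(1,0)$, and let $[a_0,a_1]$ increase to $\mathcal A$. For the families in Lemma 4, $\gamma^{-1/2}C(a,p)\to v(a)I(p)$. Fatou's lemma then gives $\liminf\gamma^{-1}\int C(a,p)^2da\ge I(p)^2$. ∎

**Proof of Theorem 2.** Lemma 1 gives $b^2\le\sigma^2\operatorname{Var}(\xi\mid a)$, so $\|b/\sigma\|_2\le\sqrt\gamma$ in $L^2(da)$. Hence $|\int fb\,da|\le\sqrt\gamma\|f\sigma\|_2$. Averaging over $X$ proves the first bound.

Now suppose $Q_a=\sigma(a)Z$. By (7),
$$\langle\Xi_a,Q_a\rangle=\sigma(a)\int C(a,p)\,dZ(p),\qquad\kappa(a)=\sigma(a)\int I(p)\,dZ(p).$$
By Tonelli's theorem, Cauchy–Schwarz and Theorem 1,
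$$\Lambda=\int\Big\{\int f(a)\sigma(a)C(a,p)\,da\Big\}dZ(p)\le\sqrt\gamma\,\|f\sigma\|_2\int I\,dZ=\sqrt\gamma\,\|f\kappa\|_2.$$
Average over $X$, and apply Lemma 2 to $Y$ and to $-Y$. ∎

**Proof of Proposition 1.** The range of $\xi(a,\cdot)$ has length at most $\gamma$. Subtracting its midpoint inside the covariance gives $|b|\le\frac\gamma2E[|Y-\mu|\mid a]$.

For a location-scale outcome, $p_0=P(Y\le\mu(a)\mid a)\in(0,1)$ does not depend on $a$. Let $\nu$ put mass $p_0$ at $0$ and $1-p_0$ at $1$. As $\gamma\to0$,
$$\gamma^{-1}\langle\Xi_a,Q_a\rangle=L_a(P_a\{0\})\to L_a(p_0)=\tfrac12E[|Y-\mu|\mid a].$$
Dominated convergence and Lemma 2 finish the proof. ∎

### B.3 The exact constant

We first record a consequence of Assumption 3. The norms $\|Q_a\|=\sigma(a)$ are bounded and polynomials are dense in $L^2(0,1)$, so $a\mapsto Q_a$ is weakly continuous. Hence $\kappa$ and $h$ are continuous in $a$, and $L_a(p)$ is jointly continuous.

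**Proof of Theorem 3.** *Lower bound.* For the family in Lemma 4, the integrand in (5) is nonnegative, and Fatou's lemma gives
$$\liminf_{\gamma\to\infty}\gamma^{-1/2}\Lambda\ge\int_{a_0}^{a_1}f\kappa v\,da.$$
Enumerate the choices in which $a_0,a_1$ are rational and $v$ is a normalized positive polynomial with rational coefficients. The supremum of the right side over this list is $\|f\kappa\|_2$.

Fix $\delta>0$. For each $x$, take the first choice that gives at least $(1-\delta)\|f\kappa\|_2$. This selection is measurable in $x$. Lemma 2 and Fatou's lemma over $X$ give $\liminf\gamma^{-1/2}B_{\rm R}(\gamma)\ge(1-\delta)K_\kappa$.

*Upper bound.* Fix $x$ and $\delta>0$. The function $g(a,r)=f(a)Q_a(r)$ belongs to $L^2(\mathcal A\times(0,1))$. We can choose
$$\tilde g(a,r)=\sum_{i=1}^n\mathbb 1\{a\in J_i\}S_i(r),\qquad\|g-\tilde g\|\le\delta,$$
where the $J_i\subset\mathcal A$ are disjoint compact intervals and the $S_i$ are bounded and nondecreasing. Indeed, such sums with arbitrary $S_i\in L^2$ are dense. Projecting each $S_i$ onto the closed convex cone of nondecreasing functions does not increase its distance from any $g(a,\cdot)$, and we then truncate.

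By (4), the norm of $(a,r)\mapsto\Xi_a(r)$ is at most $\sqrt\gamma$. Together with (7), this gives
$$\Lambda\le\delta\sqrt\gamma+\sum_i\int\Big\{\int_{J_i}C(a,p)\,da\Big\}dS_i(p).\tag{11}$$

Choose $\rho>0$ so that the closed $\rho$-neighbourhoods of the $J_i$ are disjoint and lie in $\mathcal A$. Under (1), $\bar u'=\gamma\tau^2$, so $\int\tau^2da\le1/\gamma$. Each closed interval of length $\rho$ in $\mathcal A$ thus contains a point with $\tau\le(\gamma\rho)^{-1/2}$.

Pick such a point within distance $\rho$ on each side of $J_i$, and let $D_i$ be the increase of $\bar u$ between the two points. Then $\sum_iD_i\le1$. The second case of Lemma 3, with $\omega\le\frac12$, and Cauchy–Schwarz give
$$\int_{J_i}C(a,p)\,da\le\sqrt{\gamma|J_i|}\,\big\{\sqrt{D_i}\,I(p)+(\gamma\rho)^{-1/4}\big\}.$$
Insert this into (11). The measures $dS_i$ are finite and $\int I\,dS_i=\langle\Phi^{-1},S_i\rangle$, so
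$$
\begin{aligned}
\gamma^{-1/2}\Lambda&\le\delta+\sum_i\sqrt{D_i|J_i|}\,\langle\Phi^{-1},S_i\rangle+O(\gamma^{-1/4})\\
&\le\delta+\Big\{\sum_i|J_i|\langle\Phi^{-1},S_i\rangle^2\Big\}^{1/2}+O(\gamma^{-1/4}).
\end{aligned}
$$
The remainder is uniform in $\nu$. The square root is the $L^2(da)$ norm of $\langle\Phi^{-1},\tilde g(a,\cdot)\rangle$. Since $\|\Phi^{-1}\|=1$ and $\langle\Phi^{-1},g(a,\cdot)\rangle=f\kappa$, it is at most $\|f\kappa\|_2+\delta$.

As $\delta$ is arbitrary, $\limsup\gamma^{-1/2}\Lambda(x)\le\|f\kappa\|_2$ along any sequence of kernels with $\gamma\to\infty$. Also $\gamma^{-1/2}\Lambda(x)\le\|f\sigma\|_2$ by (4), and this is bounded in $x$. Applying the reverse Fatou lemma along a sequence of nearly optimal kernels gives $\limsup\gamma^{-1/2}B_{\rm R}(\gamma)\le K_\kappa$. ∎

**Proof of Corollary 1.** By (3), $B_{\rm odds}\le B_{\rm marg}\le\gamma E[d]$. In view of Theorems 2 and 3, it suffices to show that $\liminf B_{\rm odds}(\gamma)/\gamma>0$.

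Let $U\in\{0,1\}$ have $P_a\{1\}=e(a)=\operatorname{expit}(\sin\gamma a)$. Then $|\log\mathrm{OR}|\le|\sin\gamma a'-\sin\gamma a|\le\gamma|a'-a|$, and $\xi=\gamma\cos(\gamma a)\{u-e(a)\}$. Use the construction in Lemma 2 with the dose-dependent density
$$c(r,w)=1+\cos(\gamma a)(2r-1)(2w-1).$$
The same verification applies, because the coefficients of $c$ are bounded and have bounded continuous derivatives.

Put $\lambda(a,x)=\int_0^1(2w-1)Q_{a,x}(w)\,dw>0$. Since $\operatorname{Cov}(U,2R_a-1\mid a)=e(a)\{1-e(a)\}\ge1/6$,
$$b=\gamma\cos^2(\gamma a)\,e(a)\{1-e(a)\}\,\lambda\ge\tfrac\gamma6\cos^2(\gamma a)\,\lambda.$$
The Riemann–Lebesgue lemma gives $\liminf\gamma^{-1}E[b]\ge E[\lambda]/12>0$. ∎

### B.4 Finitely many levels

**Proof of Theorem 4.** *Upper bound.* Let $u_1<u_2<\cdots$ be the levels of $U$ at $x$. For each of the at most $k-1$ consecutive pairs, put
$$G_j(a)=P_a[0,u_j]\in(0,1),\qquad\delta_j(a)=\xi(a,u_{j+1})-\xi(a,u_j)\ge0.$$
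Up to a term that does not depend on $u$, the score is $\sum_i\delta_i\mathbb 1\{u>u_i\}$. These indicators are nonnegatively correlated, so (8) gives
$$-G_j'=\operatorname{Cov}(\xi,\mathbb 1\{U>u_j\}\mid a)\ge\delta_jG_j(1-G_j).$$
The step function $\Xi_a$ jumps by $\delta_j$ at $G_j$. By (7),
$$\langle\Xi_a,Q_a\rangle=\sum_j\delta_j(a)L_a(G_j(a)).\tag{12}$$

Let $M(p)=\sup_af(a)L_a(p)/\{p(1-p)\}$. Each $G_j$ is nonincreasing, so
$$\Lambda\le\sum_j\int M(G_j(a))\{-G_j'(a)\}\,da\le(k-1)\int_0^1M(p)\,dp.$$
This proves the first inequality in (6). The second follows from $L_a(p)\le\sigma(a)\omega(p)$ and $\int_0^1dp/\omega(p)=\pi$.

Identity (7) with $T=\operatorname{logit}$ reads
$$h(a)=\int_0^1\frac{L_a(p)}{p(1-p)}\,dp.\tag{13}$$
For a location-scale outcome, $L_a(p)$ is $\sigma(a)$ times a function of $p$ alone. In that case $\int M=\sup_af(a)h(a)$, and $B^k_{\rm ord}(\gamma)\le(k-1)K_h$.

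*Lower bound.* Fix doses $a_1<\dots<a_{k-1}$, and put $u_j=(j-1)/(k-1)$ and $\gamma_k=\gamma/(k-1)$. Choose $\nu$ on these levels with $\nu\{u_{j+1}\}/\nu\{u_j\}=e^{-\gamma_ka_j}$. Then $\delta_j=\gamma_k$ and
$$P_a\{u_{i+1}\}/P_a\{u_i\}=e^{\gamma_k(a-a_i)}.$$
At $a=a_j+t/\gamma_k$, this ratio equals $e^t$ for $i=j$. As $\gamma\to\infty$, it tends to infinity for $i<j$ and to zero for $i>j$. Hence $G_j(a_j+t/\gamma_k)\to1/(1+e^t)$.

Integrate (12) against $f$, and substitute $a=a_j+t/\gamma_k$ in the $j$th term. By Fatou's lemma, joint continuity of $L$, and (13),
$$\liminf_{\gamma\to\infty}\Lambda\ge\sum_{j=1}^{k-1}f(a_j)\int_{\mathbb R}L_{a_j}\Big(\frac1{1+e^t}\Big)dt=\sum_{j=1}^{k-1}f(a_j)h(a_j).$$
Since $fh$ is continuous, for any $\delta>0$ we can choose distinct rational $a_j$, measurably in $x$, at which $fh\ge(1-\delta)\sup fh$. Fatou's lemma over $X$ and Lemma 2 give $\liminf B^k_{\rm R}(\gamma)\ge(k-1)K_h$. Together with $B^k_{\rm R}\le B^k_{\rm ord}$, this proves the last claim. ∎

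## C Asymptotic normality

**Proof of Theorem 5.** Condition on the sample used to fit the nuisance functions. Then
$$E[\hat\phi\mid X]=\frac1{2\hat\Sigma}\int f\hat f\,\{\sigma^2+\hat\sigma^2+(\hat\mu-\mu)^2\}\,da.$$
The identity $f\hat f(\sigma^2+\hat\sigma^2)=f^2\sigma^2+\hat f^2\hat\sigma^2-(\hat f-f)(\hat f\hat\sigma^2-f\sigma^2)$ turns this into
$$E[\hat\phi\mid X]-\Sigma=\frac1{2\hat\Sigma}\Big\{(\hat\Sigma-\Sigma)^2-\int(\hat f-f)(\hat f\hat\sigma^2-f\sigma^2)\,da+\int f\hat f(\hat\mu-\mu)^2da\Big\}.$$

For $j=1,2$, write $\hat f\hat\sigma^j-f\sigma^j=(\hat f-f)\hat\sigma^j+f(\hat\sigma^j-\sigma^j)$. By boundedness, its norm in $L^2(da\times P_X)$ is $O(\varepsilon_n)$. Also $|\hat\Sigma-\Sigma|\le\|\hat f\hat\sigma-f\sigma\|_2$. Cauchy–Schwarz therefore gives $E\hat\phi-K_\sigma=O(\varepsilon_n^2)=o_p(n^{-1/2})$.

The same estimates give $E(\hat\phi-\phi)^2=O(\varepsilon_n^2)$. By Chebyshev's inequality, the centred sample average of $\hat\phi-\phi$ is $o_p(n^{-1/2})$. Hence
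$$\hat K-K_\sigma=\frac1n\sum_{i=1}^n(\phi_i-K_\sigma)+o_p(n^{-1/2}),$$
and the central limit theorem applies. ∎
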